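# Signed Neuron Splitting Has No Spurious Stable Points: Overcomplete Teachers at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Signed splitting steepest descent (S3D), proposed by Wu et al. [1], grows a network until its gradient and all of its splitting matrices vanish. Its guarantee concerns the training loss on at most $d(d+1)/2$ points in dimension $d$, and leaves open whether it stops at a network that predicts well. We settle this in the Gaussian teacher–student model with erf, RBF or cosine activation. For almost every teacher with at most $d(d-1)/2$ neurons, with output weights of any sign, every nonzero stable student of any width equals the teacher, and has exactly the teacher's neurons once duplicates are merged. The threshold $d^2/2$ is asymptotically sharp, and signed weights are necessary. For well-conditioned teachers we also bound the population loss linearly by the gradients and the spectral radii of the splitting matrices. The constant is polynomial and depends on neither the student's width nor its output weights. A polynomial bound holds for ReLU students and general sums of ridge functions if one also scans over the bias.

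## 1 Introduction

Growing a network during training lets the data choose the architecture. Such a method is only as good as the points where it stops. Ideally it would stop only at an accurate network, and that network would reveal how many neurons are needed.

Splitting steepest descent (S2D) [2] grows a network by dividing neurons into positively weighted copies. It stops when every neuron's *splitting matrix* is positive semidefinite. Wu et al. [1] allowed copies of both signs, and their algorithm S3D stops only when every splitting matrix is zero. They showed that this forces zero training loss if $\sigma''$ stays away from zero and the matrices $xx^\top$ of the $n$ training inputs are linearly independent. The latter requires $n\le d(d+1)/2$, and the argument applies equally to random labels. It gives no information about larger samples, test error, or the right architecture.

This work shows that the independence hypothesis can be moved from the data points to the neurons of the network that generated the labels. Our main observation is that **when the gradient and the splitting matrices vanish, the student's neurons lie on every centered quadric through the teacher's neurons**, in suitable coordinates. Up to about $d^2/2$ generic points are cut out by quadrics. For such teachers a stable student has nowhere else to put its neurons, however wide it is.

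This gives a global optimality theorem for the unmodified squared loss, with no orthogonality, positivity or width condition (Theorem 1). We show that its threshold is sharp and that S2D has no such property (Theorem 2). We then prove quantitative versions for smooth activations (Theorem 3) and for ReLU (Theorem 7). These results describe where S3D can stop. The convergence rate that follows from them (Corollary 6) also assumes that the weights stay bounded during the run.

## 2 Background: Signed Splitting Steepest Descent

Let $x\sim N(0,I_d)$. For functions, $\|\cdot\|$ is the $L^2$ norm, and for tensors it is the Frobenius norm. The student, teacher and loss are
$$f(x)=\sum_{j=1}^m w_j\sigma(\theta_j\cdot x),\qquad f^*(x)=\sum_{i=1}^k a_i\sigma(u_i\cdot x),\qquad L=\tfrac12\|f-f^*\|^2,$$
with all $a_i\ne0$. Both layers of the student are trained. Until Section 3.3, $\sigma$ is one of:

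- $\operatorname{erf}(z/\sqrt2)$, the soft committee machine [3];
- $e^{-z^2/2}$, the RBF activation used in [1, 2];
- $\cos z$.

Freeze the residual and put $\psi(\theta)=\mathbb E[(f-f^*)(x)\,\sigma(\theta\cdot x)]$. The gradients and the splitting matrix of neuron $j$ are
$$\partial_{w_j}L=\psi(\theta_j),\qquad \nabla_{\theta_j}L=w_j\nabla\psi(\theta_j),\qquad S_j=w_j\nabla^2\psi(\theta_j).$$
Write $\rho(S_j)$ for the spectral radius. By [1], a signed binary splitting with step $\epsilon$ and weight budget $c>1$ lowers the loss by at least $\frac{\epsilon^2}{2}\frac{c-1}{c+1}\rho(S_j)-O(\epsilon^3)$. The progress available to S3D is therefore measured by the *splitting gap*
$$\Gamma=\sum_{j=1}^m\Big(|w_j\,\partial_{w_j}L|+|\nabla_{\theta_j}L|+\rho(S_j)\Big).$$
We call the student *stable* if $\Gamma=0$. S3D can stop only at stable students.

## 3 Main Results: Splitting Stability Implies Global Optimality

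### 3.1 The stable points

**Assumption 1.**

1. The matrices $u_iu_i^\top$ are linearly independent, and the only rank-one matrices in their span $W$ are their multiples.
2. For erf only: either the $u_i$ are linearly independent, or the graph joining $i$ and $l$ when $u_i\cdot u_l\neq0$ is connected.

Every linearly independent family satisfies this assumption. So does almost every family with $k\le d(d-1)/2$: part 1 is [4, Propositions 3.1 and 3.2], a consequence of the trisecant lemma.

**Theorem 1 (No Spurious Stable Points).** *Under Assumption 1, every stable student $f\ne0$, of any width, equals $f^*$. After merging neurons that agree up to sign and deleting those that contribute nothing, exactly the $k$ teacher neurons remain.*

The exception is needed because $\Gamma=0$ when all $w_j=0$. At every critical point with $f\notin\{0,f^*\}$, some $S_j$ is nonzero. One signed binary splitting then turns that point into a strict saddle of width $m+1$.

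**Theorem 2 (Sharpness).**

*(i) If $k\ge(d+1)(d+2)/2$, then for almost every $u_1,\dots,u_k$ there are nonzero output weights for which some student $f\notin\{0,f^*\}$ is stable.*

*(ii) For the RBF activation and $d=k=2$, there is a nonempty open set of linearly independent teachers with the following property. Some one-neuron student is a nondegenerate local minimum with $L>0$ and $S_1\succ0$.*

Thus $(1+o(1))d^2/2$ is the exact threshold for a guarantee that covers all output weights. By (ii), S2D can already stall on a two-neuron teacher.

### 3.2 The splitting inequality

Let $\hat u_i=u_i/|u_i|$, $0<\chi\le1$ and $R\ge2$. We write $X\lesssim Y$, or $X=O(Y)$, if $|X|\le(dkR/\chi)^CY$ for an absolute constant $C$.

**Assumption 2.**

1. $\|\sum_ic_i\hat u_i\hat u_i^\top\|\ge\chi|c|$ for all $c\in\mathbb R^k$.
2. $\|\sum_i\hat u_i\otimes(\hat u_i\otimes h_i-h_i\otimes\hat u_i)\|^2\ge\chi^2\sum_i|h_i|^2$ whenever $h_i\perp\hat u_i$.
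3. $\frac12\le|u_i|\le2$ and $\chi\le|a_i|\le1$.
4. For erf only: either $|\sum_ic_i\hat u_i|\ge\chi|c|$ for all $c$, or the graph joining $i$ and $l$ when $|\hat u_i\cdot\hat u_l|\ge\chi$ is connected.

Part 2 is, up to normalization, the non-degeneracy condition of Hopkins, Schramm and Shi [5].

**Theorem 3 (Splitting Inequality).** *Under Assumption 2, every student with $\max_j|\theta_j|\le R$ satisfies*
$$\min\big(\|f-f^*\|^2,\ \|f\|^2\big)\lesssim\Gamma .$$

This is a global inequality of Polyak–Łojasiewicz type. It holds for every width and all output weights, including students whose neurons nearly coincide or cancel. The next result shows that it covers well-conditioned undercomplete teachers, and random teachers almost up to the threshold.

**Proposition 4 (Conditioning).** *Parts 1, 2 and 4 of Assumption 2 hold if $|\sum_ic_i\hat u_i|\ge\chi|c|$ for all $c$. For independent uniform directions and $k\le d^2/\log^4d$, they hold with $\chi=d^{-3}$ with probability tending to one as $d\to\infty$.*

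**Generalization.** Let $\widehat\Gamma$ be the splitting gap of the empirical loss on $n$ independent samples. The labels are $f^*(x)$ plus independent centered noise of variance at most one.

**Corollary 5 (Finite Samples).** *Suppose Assumption 2 holds and $B\ge1$. With probability at least $1-\delta$, all students of all widths with $\sum_j|w_j|\le B$ and $\max_j|\theta_j|\le R$ satisfy*
$$\min\big(\|f-f^*\|^2,\|f\|^2\big)\lesssim\widehat\Gamma+\frac{B^2}{\delta\sqrt n}.$$

So the stopping rule of S3D certifies small test error, without knowledge of the noise level.

**Convergence Guarantee.** Consider the following triplet step. Choose the neuron $j$ that maximizes $\rho_j=\rho(\nabla^2\psi(\theta_j))$, and a corresponding unit eigenvector $v$. Replace the neuron by copies at $\theta_j+\epsilon v$, $\theta_j-\epsilon v$ and $\theta_j$, with weights $t$, $t$ and $w_j-2t$. Take $0<\epsilon^2\le\rho_j/(6\|f-f^*\|)$, and choose $t\in\mathbb R$ by line search.

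**Corollary 6 (Rate).** *Suppose Assumption 2 holds and initially $\|f-f^*\|\le(1-\zeta)\|f^*\|$ with $\zeta>0$. Suppose each parametric phase does not increase the loss and ends with $\sum_j\rho(S_j)\ge\Gamma/2$, $\sum_j|w_j|\le B$ and $\max_j|\theta_j|\le R$. Then after $T$ triplet steps,*
$$L\lesssim\frac{B^2}{\zeta^4T}.$$

This is the Frank–Wolfe rate [6], with eigenvector computations in place of a global search for the best new neuron. The bounds $B$ and $R$ play the role of the uniform third-derivative bound assumed in [1]. We do not prove that they hold along the run.

### 3.3 ReLU students and general ridge functions

Now let $f=\sum_jw_j\operatorname{ReLU}(\theta_j\cdot x+b_j)$ with $|\theta_j|=1$. Let $f^*=\sum_ig_i(u_i\cdot x)$, with $|u_i|=1$ and unknown 1-Lipschitz functions $g_i$. We require their normalized Hermite coefficients $a_{ir}$ to have no gaps:
$$\max(|a_{ir}|,|a_{i,r+1}|)\ge\chi\sup_{s\ge r}|a_{is}|\qquad(r\ge3).\tag{1}$$
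This holds with $\chi=1$ for rescalings of ReLU, absolute value, erf, tanh, sigmoid and softplus (Appendix D).

Put $\tilde x=(x,1)$ and define
$$H_j(t)=\mathbb E\big[(f-f^*)\,\tilde x\tilde x^\top\mid\theta_j\cdot x=t\big],\qquad \Gamma_{\rm b}=\max_j\big(\mathbb E_{t\sim N(0,1)}\|H_j(t)\|^2\big)^{1/2}.$$
Multiplied by the Gaussian density at $t$, $H_j(t)$ is the splitting matrix of a unit-weight neuron with direction $\theta_j$ and bias $-t$. Evaluating $\Gamma_{\rm b}$ therefore adds a one-dimensional scan over the bias to S3D.

**Theorem 7 (ReLU).** *Assume (1) and parts 1 and 2 of Assumption 2. Let $B\geq1$. Suppose the student has $\sum_j|w_j|\le B$, $\Gamma_{\rm b}\le1$, and $\max_j|\theta_j\cdot u_i|\ge\chi$ for every $i$. Then*
$$\|f-f^*\|^2\lesssim B^2\,\Gamma_{\rm b}^{1/5}.$$

The overlap condition is mild. One random neuron, even of weight zero, meets it with constant probability for $\chi$ of order $1/(k\sqrt d)$.

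## 4 Related Works

Duplicated neurons and the matrix that governs their stability go back to Fukumizu and Amari [7]. Ding, Li and Sun [8] recently classified the resulting plateaus, and showed that a nonzero splitting matrix produces saddles. Theorem 1 supplies the complementary global fact: away from $0$ and the teacher, some splitting matrix is always nonzero at a critical point.

Spurious minima exist in the teacher–student model [9] and can persist at every width [10]. The closest positive result is by Safran, Yehudai and Shamir [11]. For ReLU networks with an orthonormal teacher and unit output weights, they show that splitting turns a non-global minimum into a saddle, provided a norm condition holds at that minimum. They also show that the usual Polyak–Łojasiewicz inequality fails under over-parameterization. Ge, Lee and Ma [12] remove spurious minima for $k\le d$ by changing the objective. Several works confine student neurons to the teacher's linear span [10, 13]. Our confinement to quadrics is a second-order analogue that remains informative when $k>d$.

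The space $W$, and the fact that its rank-one elements identify the $u_i$, are central to tensor decomposition and network identification [4, 5, 14, 15]. The passage from order two to order three in Lemma B.1 is the lifting idea of [5]. Those methods estimate $W$ explicitly and already give polynomial-time algorithms, and we claim no new learnability result. What is new is that the local stability conditions of the plain squared loss force the student into $W$, at every width.

## 5 Conclusion

For teachers with up to about $d^2/2$ generic neurons, S3D can stop only at zero or at the teacher, and under a conditioning assumption its stopping rule controls the loss. Two questions remain open. One is to bound the output weights along the run, which would make Corollary 6 unconditional. The other is whether generic output weights avoid spurious stable points above the threshold.

## References

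[1] L. Wu, M. Ye, Q. Lei, J. D. Lee, Q. Liu. Steepest neural architecture descent: escaping local optimum with signed neuron splittings. arXiv:2003.10392.

[2] Q. Liu, L. Wu, D. Wang. Splitting steepest descent for growing neural architectures. NeurIPS 2019.

[3] D. Saad, S. Solla. On-line learning in soft committee machines. Phys. Rev. E 52, 1995.

[4] J. Kileel, J. M. Pereira. Subspace power method for symmetric tensor decomposition and generalized PCA. arXiv:1912.04007.

[5] S. Hopkins, T. Schramm, J. Shi. A robust spectral algorithm for overcomplete tensor decomposition. COLT 2019; arXiv:2203.02790.

[6] F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR 18, 2017.

[7] K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. Neural Networks 13, 2000.

[8] T. Ding, D. Li, R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327.

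[9] I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. ICML 2018.

[10] J. P. Zimmermann, M. Grillo, A. Balakin, G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728.

[11] I. Safran, G. Yehudai, O. Shamir. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. COLT 2021.

[12] R. Ge, J. D. Lee, T. Ma. Learning one-hidden-layer neural networks with landscape design. ICLR 2018.

[13] A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas, M. Erdogdu. Neural networks efficiently learn low-dimensional representations with SGD. ICLR 2023.

[14] L. De Lathauwer, J. Castaing, J.-F. Cardoso. Fourth-order cumulant-based blind identification of underdetermined mixtures. IEEE Trans. Signal Process. 55, 2007.

[15] M. Fornasier, J. Vybíral, I. Daubechies. Robust and resource efficient identification of shallow neural networks by fewest samples. arXiv:1804.01592.

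[16] A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[17] D. Andrews, C. Mallows. Scale mixtures of normal distributions. J. R. Stat. Soc. B 36, 1974.

[18] J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. High Dimensional Probability VII, 2016.

## Appendix A. Derivation of the Stable Points

### A.1 Kernel form

Standard Gaussian integrals (see [3] for erf) give
$$\mathbb E[\sigma(\theta\cdot x)\sigma(\theta'\cdot x)]=s(\theta)s(\theta')\,\kappa\big(\omega(\theta)\cdot\omega(\theta')\big),$$
with $s,\omega,\kappa$ as in the table. Differentiation shows that
$$\kappa''=\alpha_0\kappa+\alpha_1t\kappa'+\alpha_2t^2\kappa''.\tag{2}$$
Write $\kappa=\sum_r\kappa_rt^r$ and $\kappa''=\sum_r\lambda_rt^r$.

| $\sigma$ | $\omega(\theta)$ | $s(\theta)$ | $\kappa(t)$ | $(\alpha_0,\alpha_1,\alpha_2)$ | $\lambda_r/\kappa_r$ | $\lambda_{r+2}/\lambda_r$ |
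|---|---|---|---|---|---|---|
| erf | $\theta/\sqrt{1+\theta\cdot\theta}$ | $\sqrt{2/\pi}$ | $\arcsin t$ | $(0,1,1)$ | $r^2$ | $\frac{r+2}{r+1}$ |
| RBF | $\theta/\sqrt{1+\theta\cdot\theta}$ | $(1+\theta\cdot\theta)^{-1/2}$ | $(1-t^2)^{-1/2}$ | $(1,3,1)$ | $(r+1)^2$ | $\frac{(r+3)^2}{(r+1)(r+2)}$ |
| cos | $\theta$ | $e^{-\theta\cdot\theta/2}$ | $\cosh t$ | $(1,0,0)$ | $1$ | $\frac1{(r+1)(r+2)}$ |

Here $r$ ranges over $r_0,r_0+2,\dots$, where $r_0=1$ for erf and $r_0=0$ otherwise. All these coefficients are positive.

Put $\omega_j=\omega(\theta_j)$, $v_i=\omega(u_i)$ and $\bar a_i=a_is(u_i)$. Represent the two networks by the signed measures
$$\mu=\sum_jw_js(\theta_j)\delta_{\omega_j},\qquad\mu^*=\sum_i\bar a_i\delta_{v_i}.$$
For finitely supported signed measures and $p=0,1,2$, define
$$M_r(\nu)=\int\omega^{\otimes r}d\nu,\qquad\langle\nu,\nu'\rangle_p=\iint\kappa^{(p)}(\omega\cdot\omega')\,d\nu(\omega)\,d\nu'(\omega').$$
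These forms are positive semidefinite, and $\|\nu\|_0$ is the $L^2$ norm of the network represented by $\nu$. Moreover,
$$\|\nu\|_0^2=\sum_r\kappa_r\|M_r(\nu)\|^2\le\sum_r\lambda_r\|M_r(\nu)\|^2=\|\nu\|_2^2.\tag{3}$$

**Lemma A.1.** *Suppose the atoms of $\nu$ are distinct up to sign, and nonzero in the erf case. If $\|\nu\|_0=0$, then $\nu=0$.*

*Proof.* By (3), $\nu$ annihilates every polynomial with the parity of $r_0$. Fix an atom. Take a polynomial equal to 1 there and to 0 at all other points of $\pm\operatorname{supp}\nu$. Its part of parity $r_0$ is nonzero at that atom and vanishes at the others. So the atom has mass zero. ∎

An *even quadratic* is a function $q(\omega)=\omega^\top Q\omega+c$.

**Lemma A.2.** *If $q,q'$ are even quadratics with coefficients $O(1)$ and $\max_j|\theta_j|\le R$, then*
$$|\langle q(\mu-\mu^*),q'\mu\rangle_2|\lesssim\Gamma.$$
*In particular, if $\Gamma=0$ this pairing vanishes for all even quadratics.*

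*Proof.* Let $\varphi(\omega)=\int\kappa(\omega\cdot\omega')\,d(\mu-\mu^*)(\omega')$, so that $\psi(\theta)=s(\theta)\varphi(\omega(\theta))$. On $|\theta|\le R$, the first two derivatives of $\log s$ and of the inverse of $\theta\mapsto\omega$ are bounded by a polynomial in $R$. The chain rule gives
$$\sum_j|w_j|s(\theta_j)\big(|\varphi|+|\nabla\varphi|+\|\nabla^2\varphi\|\big)(\omega_j)\lesssim\Gamma.\tag{4}$$
Differentiating under the integral and using (2),
$$\int\kappa''(\omega\cdot\omega')q(\omega')\,d(\mu-\mu^*)(\omega')=\langle Q,\nabla^2\varphi\rangle+c\big(\alpha_0\varphi+\alpha_1\,\omega\cdot\nabla\varphi+\alpha_2\,\omega^\top\nabla^2\varphi\,\omega\big).$$
Integrate against $q'\mu$ and apply (4). ∎

Since $v_i$ is parallel to $u_i$, the matrices $v_iv_i^\top$ form a basis of $W$. Let $Q_i\in W$ be the dual basis, and put
$$q_i(\omega)=\omega^\top Q_i\omega,\qquad q_0=1-\sum_{i=1}^kq_i,\qquad N(\omega)=\omega\omega^\top-\sum_{i=1}^kq_i(\omega)v_iv_i^\top.$$
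Then $q_i(v_l)=\delta_{il}$ for $i,l\geq1$, and $N(\omega)$ is the orthogonal projection of $\omega\omega^\top$ onto $W^\perp$.

Let $q$ be $q_0$ or an entry of $N$. It vanishes at every $v_i$, so $q\mu^*=0$ and
$$\|q\mu\|_2^2=\langle q(\mu-\mu^*),q\mu\rangle_2.\tag{5}$$

### A.2 Proof of Theorem 1

Since $\sigma$ is even or odd, we may replace $\theta_j$ by $-\theta_j$ and adjust the sign of $w_j$. Merge neurons that agree up to sign, and delete those that contribute nothing. The function $\psi$ is unchanged, so the student is still stable. Now all $w_j\ne0$, and the $\omega_j$ satisfy the hypothesis of Lemma A.1.

By (5) and Lemma A.2, $\|q\mu\|_2=0$ when $q$ is $q_0$ or an entry of $N$. By (3) and Lemma A.1, $N(\omega_j)=0$ and $q_0(\omega_j)=0$ for every $j$.

The first equation says $\omega_j\omega_j^\top\in W$. Hence $\omega_j=tv_i$ for some $i$ and $t$, by Assumption 1. The second equation then says $t^2=1$. After changing signs, $\mu=\sum_ic_i\delta_{v_i}$, and some $c_l$ is nonzero because $f\ne0$.

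For each $l$ with $c_l\ne0$, (4) gives
$$\sum_i(c_i-\bar a_i)\kappa''(v_l\cdot v_i)\,v_iv_i^\top=0,\qquad\sum_i(c_i-\bar a_i)\kappa'(v_l\cdot v_i)\,v_i=0.$$
The first equation shows that $c_i=\bar a_i\neq0$ whenever $\kappa''(v_l\cdot v_i)\ne0$.

For RBF and cosine, $\kappa''>0$, and we are done. For erf, $\kappa''(t)=t(1-t^2)^{-3/2}$, so the conclusion spreads along the edges of the graph in Assumption 1. If instead the $v_i$ are linearly independent, use the second equation and $\kappa'>0$. In each case $\mu=\mu^*$. ∎

### A.3 Proof of Theorem 2

**(i)** Fix $\theta_0\ne0$. Let $J(u)$ list the value, gradient and Hessian at $\theta_0$ of $\theta\mapsto\mathbb E[\sigma(\theta\cdot x)\sigma(u\cdot x)]$. The map $J$ is real analytic and $J(\theta_0)\ne0$. Its values span a space of dimension $D\le(d+1)(d+2)/2\le k$.

For almost every $u_1,\dots,u_k$, any $D$ of the vectors $J(\theta_0),J(u_1),\dots,J(u_k)$ form a basis of that space, because each determinant is a nonzero analytic function. So for each $D$-subset of indices, the equation
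$$\sum_ia_iJ(u_i)=J(\theta_0)$$
has a solution whose support is exactly that subset. The affine space of solutions therefore lies in no coordinate hyperplane, and it contains a point with all $a_i\ne0$.

For this teacher, the student $f=\sigma(\theta_0\cdot x)$ has $\psi=\nabla\psi=\nabla^2\psi=0$ at $\theta_0$. It is stable, and $f\ne f^*$ by Lemma A.1.

**(ii)** Choose $0<t_0<t_1<t_2<\sqrt{t_0}$ and put $X_i=t_i^2/(1-t_i^2)$. For the RBF kernel,
$$t_i\kappa'(t_i)=\kappa(t_i)X_i,\qquad\frac{\kappa'(t_i)^2}{\kappa''(t_i)}=\kappa(t_i)\frac{X_i}{1+3X_i}.$$
Set $c_0=1$, and choose $c_1,c_2$ so that $p_i=c_i\kappa(t_i)$ satisfies $\sum p_i=\sum p_iX_i=0$. Then $c_1<0<c_2$.

Let $v_i=(t_i/\sqrt{t_0},\,y_i)$, where $y_0=0$, $y_2\ne0$ is small, and $\sum c_i\kappa'(t_i)y_i=0$. These points lie in the open unit disc and $v_0\cdot v_i=t_i$. Take $\mu=\delta_{v_0}$ and $\mu^*=-c_1\delta_{v_1}-c_2\delta_{v_2}$. By construction, $\varphi(v_0)=0$ and $\nabla\varphi(v_0)=0$.

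Put $A_i=|c_i|\kappa'(t_i)v_i$ and $h_i=|p_i|X_i/(1+3X_i)$. Then $A_1=A_0+A_2$ with $A_0,A_2$ independent, so $v_1,v_2$ are independent. Also
$$\nabla^2\varphi(v_0)=\frac{A_0A_0^\top}{h_0}+\frac{A_2A_2^\top}{h_2}-\frac{A_1A_1^\top}{h_1}.$$
Strict concavity of $X/(1+3X)$ gives $h_1>h_0+h_2$. Cauchy–Schwarz gives
$$A_1A_1^\top\preceq(h_0+h_2)\big(A_0A_0^\top/h_0+A_2A_2^\top/h_2\big).$$
Hence $\nabla^2\varphi(v_0)\succ0$. Since $\varphi$ and $\nabla\varphi$ vanish at $v_0$, $S_1$ is congruent to this matrix, and $S_1\succ0$.

The Hessian of $L$ in $(w_1,\theta_1)$ is $\operatorname{diag}(0,S_1)$ plus a Gram matrix whose $w_1w_1$ entry is positive. It is therefore positive definite. Lemma A.1 gives $L>0$. By the implicit function theorem, all of this persists for nearby teachers. ∎

## Appendix B. Proof of the Splitting Inequality

Write $T[A]$ for the contraction of the first slots of a tensor $T$ with $A$. Let $P_i=I-\hat u_i\hat u_i^\top$ act on the first slot. Part 1 of Assumption 2 gives $\|Q_i\|\le1/(\chi|v_i|^2)$.

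**Lemma B.1.** *Under parts 1 and 2 of Assumption 2, every finitely supported signed measure $\nu$ and every $r\ge1$ satisfy*
$$\|P_iM_r(q_i\nu)\|\le\frac{2}{\chi|v_i|^2}\|M_r(N\nu)\|,\qquad\text{where } M_r(N\nu)=\int N(\omega)\otimes\omega^{\otimes r}d\nu.$$

*Proof.* For a 3-tensor $T$, let $\mathcal AT$ be $T$ minus its transpose in the last two slots. Since $\mathcal A(\omega^{\otimes3})=0$,
$$\sum_i\hat u_i\otimes(\hat u_i\otimes h_i-h_i\otimes\hat u_i)=-\mathcal A(N(\omega)\otimes\omega),\qquad h_i=|v_i|^2q_i(\omega)P_i\omega.$$
Multiply by an entry of $\omega^{\otimes(r-1)}$ and integrate against $\nu$. Apply part 2 of Assumption 2 and $\|\mathcal AT\|\le2\|T\|$. Then sum the squared inequalities over all entries. ∎

**Proof of Theorem 3.**

*Step 1: the student nearly lies on the quadrics.* Put $\eta_r^2=\|M_r(N\mu)\|^2+\|M_r(q_0\mu)\|^2$. By (5) and Lemma A.2,
$$\sum_r\lambda_r\eta_r^2\lesssim\Gamma.\tag{6}$$

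*Step 2: each $q_i\mu$ is close to a point mass.* Fix $i\ge1$ and write $v=v_i$ and $T_r=M_r(q_i\mu)$. These tensors are symmetric. Applying Lemma B.1 in two slots gives a tensor $Z_r$ with
$$T_{r+2}=v\otimes v\otimes Z_r+O(\eta_{r+2}).$$
Insert $1=q_0+\sum_{l\ge1}q_l$ into the definition of $T_r$, and use $q_l(v)=\delta_{il}$:
$$T_r=M_{r+2}(q_0\mu)[Q_i]+\sum_{l\ge1}T_{r+2}[Q_l]=Z_r+O(\eta_{r+2}).$$
Therefore
$$T_{r+2}=v\otimes v\otimes T_r+O(\eta_{r+2}).\tag{7}$$

There is a scalar $c_i$ with $T_{r_0}=c_iv^{\otimes r_0}+O(\eta_{r_0})$. This is trivial for $r_0=0$, and is Lemma B.1 for $r_0=1$. Iterating (7) gives
$$\|T_r-c_iv^{\otimes r}\|\lesssim\sum_{0\le 2n\le r-r_0}|v|^{2n}\eta_{r-2n}.$$
By the table, $\lambda_{r+2}/\lambda_r$ decreases in $r$. Hence $\lambda_r/\lambda_{r-2n}\le\lambda_{r_0+2n}/\lambda_{r_0}$, and
$$\sqrt{\lambda_r}\,\|T_r-c_iv^{\otimes r}\|\lesssim\sum_n\gamma_n\sqrt{\lambda_{r-2n}}\,\eta_{r-2n},\qquad\gamma_n=|v|^{2n}\sqrt{\lambda_{r_0+2n}/\lambda_{r_0}}.$$
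For erf and RBF, $|v|^2\le4/5$ and $\lambda_{r+2}/\lambda_r\to1$. For cosine, $|v|^2\le4$ and $\lambda_{r+2}/\lambda_r\to0$. So $\sum_n\gamma_n$ is bounded by an absolute constant.

Young's convolution inequality and (6) give the first bound below. The second follows because $\mu=q_0\mu+\sum_{i\geq1}q_i\mu$.
$$\|q_i\mu-c_i\delta_{v_i}\|_2\lesssim\sqrt\Gamma,\qquad\Big\|\mu-\sum_ic_i\delta_{v_i}\Big\|_2\lesssim\sqrt\Gamma.\tag{8}$$

*Step 3: the coefficients.* Apply Lemma A.2 to $q_i$ and $q_l$. Using $q_i\mu^*=\bar a_i\delta_{v_i}$, (8) and Cauchy–Schwarz,
$$|c_i-\bar a_i|\,|c_l|\,|\kappa''(v_i\cdot v_l)|\lesssim\sqrt\Gamma\big(|c_i-\bar a_i|+|c_l|\big)+\Gamma.\tag{9}$$
If $|\kappa''(v_i\cdot v_l)|\ge\chi/5$, this implies, for some $K\lesssim1$,
$$\min\big(|c_i-\bar a_i|,\,|c_l|\big)\le K\sqrt\Gamma.\tag{10}$$
For RBF and cosine, this covers all pairs $(i,l)$. For erf it covers $i=l$ and both orientations of every edge of the graph in Assumption 2.

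In the remaining erf case the $v_i$ are independent, with dual linear forms $\ell_i$ of norm $O(1)$. By (4),
$$\langle\ell_i(\mu-\mu^*),\ell_l\mu\rangle_1=\int\ell_l(\omega)\,\ell_i(\nabla\varphi(\omega))\,d\mu=O(\Gamma).$$
For any linear form $\ell$ we have $\|\ell\nu\|_1^2\le|\ell|^2\sum_rr\kappa_r\|M_r(\nu)\|^2\le|\ell|^2\|\nu\|_2^2$. So (8) gives $\|\ell_i\mu-c_i\delta_{v_i}\|_1\lesssim\sqrt\Gamma$. Thus (9) holds with $\kappa'\ge1$ in place of $\kappa''$, and (10) holds for all pairs.

In every case, (10) holds on a connected graph with all its loops. There are three possibilities.

- *All $|c_l|\le K\sqrt\Gamma$.* Then (3) and (8) give $\|f\|\lesssim\sqrt\Gamma$.
- *$2K\sqrt\Gamma\ge\min_i|\bar a_i|$.* Then $1\lesssim\Gamma$. By (10) with $i=l$, $|c_i|\le|\bar a_i|+K\sqrt\Gamma\lesssim\sqrt\Gamma$, and again $\|f\|\lesssim\sqrt\Gamma$.
- *Neither holds.* Some $|c_l|$ exceeds $K\sqrt\Gamma$. By (10), each neighbor $i$ of $l$ has $|c_i-\bar a_i|\le K\sqrt\Gamma$, and hence $|c_i|>K\sqrt\Gamma$. By connectedness this holds for every $i$. Then (3) and (8) give $\|f-f^*\|\lesssim\sqrt\Gamma$. ∎

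## Appendix C. Generalization and Convergence Analysis

**Proof of Corollary 5.** Consider the functions $\sigma(\theta'\cdot x)\,\sigma^{(p)}(\theta\cdot x)\,x^\beta$ with $|\beta|=p\le2$ and $|\theta|,|\theta'|\le R$. Consider also those with the noise in place of $\sigma(\theta'\cdot x)$.

These classes have at most $2d$ parameters. Their envelopes and their Lipschitz constants in the parameters have $L^2$ norm $O(1)$. The bracketing bound for such classes [16, Example 19.7 and Corollary 19.35] shows that the expected supremum of the deviation between sample mean and mean is $O(n^{-1/2})$. By Markov's inequality, all these suprema are $O(1/(\delta\sqrt n))$ with probability at least $1-\delta$.

Each entry of $\psi$, $\nabla\psi$ and $\nabla^2\psi$ is a combination of such means, with total absolute weight at most $B+k+1$. Hence $|\widehat\Gamma-\Gamma|\lesssim B^2/(\delta\sqrt n)$. Apply Theorem 3. ∎

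**Proof of Corollary 6.** The triplet step adds a multiple of
$$g=\epsilon^{-2}\big[\sigma((\theta_j+\epsilon v)\cdot x)+\sigma((\theta_j-\epsilon v)\cdot x)-2\sigma(\theta_j\cdot x)\big].$$
All three activations have $|\sigma''|\le1$ and $|\sigma^{(4)}|\le3$. Taylor's theorem gives $\|g\|^2\le3$ and $\|g-\sigma''(\theta_j\cdot x)(v\cdot x)^2\|\le3\epsilon^2$. Hence $|\langle f-f^*,g\rangle|\ge\rho_j/2$, and the line search lowers $L$ by at least $\rho_j^2/24$.

The loss never increases, so $\|f\|\ge\zeta\|f^*\|\ge\zeta\|f-f^*\|$ throughout. Theorem 3 gives $\zeta^2L\lesssim\Gamma\le2B\rho_j$. Each step therefore lowers $L$ by at least $cL^2$, where $1/c\lesssim B^2/\zeta^4$. So $1/L$ grows by at least $c$ per step. ∎

## Appendix D. ReLU Students

**Proof of Theorem 7.** Let $F_r=\mathbb E[f\,\mathrm{He}_r(x)]/\sqrt{r!}$, where $\mathrm{He}_r$ is the Hermite tensor. Define $E_r$ in the same way for $e=f-f^*$. Then
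$$\|e\|^2=\sum_r\|E_r\|^2,\qquad\sum_rr\|E_r\|^2=\mathbb E|\nabla e|^2\le(B+k)^2.\tag{11}$$
We have $F_r=M_r(\mu_r)$ for $\mu_r=\sum_jw_j\beta_{jr}\delta_{\theta_j}$, where $\beta_{jr}$ is the $r$th Hermite coefficient of $\operatorname{ReLU}(\cdot+b_j)$. The Gaussian Poincaré inequality gives $|\beta_{jr}|\le1$ for $r\ge1$. Also $E_r=F_r-\sum_ia_{ir}u_i^{\otimes r}$.

Define $Q_i,q_i,N$ as before, with $v_i=u_i$. Fix any $t\in(0,1]$ with $\Gamma_{\rm b}\le t^5$, and put $\bar r=\lceil1/t\rceil$. It suffices to show $\|e\|^2\lesssim B^2t$.

*Step 1: what the scan controls.* Use coordinates in which $\theta_j$ is the first basis vector, and let $h_r$ be the normalized Hermite polynomials. For $r\ge2$, the entries of the matrix $E_r[\theta_j^{\otimes(r-2)}]$ are
$$\mathbb E[e\,h_r(x_1)],\qquad\frac{\mathbb E[e\,x_ph_{r-1}(x_1)]}{\sqrt r},\qquad\frac{\mathbb E[e\,(x_px_{p'}-\delta_{pp'})h_{r-2}(x_1)]}{\sqrt{r(r-1)}}\qquad(p,p'\ne1).$$
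Conditioning on $x_1$ and applying Cauchy–Schwarz bounds each by $2\Gamma_{\rm b}$. The same argument applies to $E_0$ and $E_1$. Thus, uniformly in $r$ and $j$,
$$\|E_r[\theta_j^{\otimes(r-2)}]\|\lesssim t^5,\qquad\|E_0\|+\|E_1\|+\|E_2\|\lesssim t^5.\tag{12}$$

*Step 2: confinement in each degree.* Let $r\ge3$. Projecting the first two slots onto $W^\perp$ kills the teacher, so it sends both $E_r$ and $F_r$ to $M_{r-2}(N\mu_r)$. Therefore
$$\|M_{r-2}(N\mu_r)\|^2=\int\big\langle E_r[\theta^{\otimes(r-2)}],N(\theta)\big\rangle\,d\mu_r\lesssim Bt^5.$$
A symmetric tensor $T$ of order $p$ satisfies $\|T-T[u_i^{\otimes p}]u_i^{\otimes p}\|^2\le p\|P_iT\|^2$. Apply this and Lemma B.1 to $F_r[Q_i]=M_{r-2}(q_i\mu_r)$. Put $c_{ir}=F_r[Q_i][u_i^{\otimes(r-2)}]$. For $3\le r\le\bar r+1$ we obtain
$$F_r[Q_i]=c_{ir}u_i^{\otimes(r-2)}+O(Bt^2),\qquad E_r=\sum_i(c_{ir}-a_{ir})u_i^{\otimes r}+O(Bt^2).\tag{13}$$
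The second formula uses $F_r=M_{r-2}(N\mu_r)+\sum_iu_i\otimes u_i\otimes F_r[Q_i]$.

*Step 3: the coefficients.* Fix $i$ and let $\tau=\max_j|\theta_j\cdot u_i|\in[\chi,1]$. Contract $E_r[Q_i]$ with $\theta_j^{\otimes(r-2)}$ for a maximizing $j$. Then (12) and (13) give the first bound below, and the definition of $c_{ir}$ gives the second:
$$|c_{ir}-a_{ir}|\,\tau^{r-2}\lesssim Bt^2,\qquad|c_{ir}|\lesssim B\tau^{r-2}\qquad(3\le r\le\bar r+1).\tag{14}$$

We claim that $|c_{ir}-a_{ir}|\lesssim Bt$ for $3\le r\le\bar r$. This is immediate while $\tau^{r-2}\ge t$. Otherwise let $r_*\le\bar r$ be the first index $r\geq3$ with $\tau^{r-2}<t$.

For $r=r_*$ and $r=r_*+1$ we have $\chi^2t\le\tau^{r-2}<t$, so (14) gives $|a_{ir}|\lesssim Bt$. By (1), this extends to all $r\ge r_*$. For $r_*\le r\le\bar r$, (14) also gives $|c_{ir}|\lesssim Bt$. This proves the claim.

By (12), (13) and the claim, $\sum_{r\le\bar r}\|E_r\|^2\lesssim\bar rB^2t^2\lesssim B^2t$. By (11), the remaining terms sum to at most $(B+k)^2/\bar r\lesssim B^2t$. ∎

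**Examples for (1).** For each function $g$ listed in Section 3.3, $g'$ or $g''$ is a multiple of a mixture of centered Gaussian laws, possibly of variance zero. For tanh, sigmoid and softplus, this holds because the logistic law is such a mixture [17].

Let $\varrho$ be a centered Gaussian density of variance $s^2$, and let $Z\sim N(0,1)$. Then $\mathbb E\varrho^{(n)}(Z)$ vanishes for odd $n$, and
$$\mathbb E\varrho^{(n+2)}(Z)=-\frac{n+1}{1+s^2}\,\mathbb E\varrho^{(n)}(Z).$$
The signs do not depend on $s$. So for $r\ge3$, the coefficients $\mathbb Eg^{(r)}(Z)/\sqrt{r!}$ vanish on one parity class and decrease in absolute value on the other. This gives (1) with $\chi=1$.

## Appendix E. Conditioning of Teachers

**Proof of Proposition 4.** The first assertion follows because its hypothesis implies $\|\sum_i\hat u_i\otimes Z_i\|^2\ge\chi^2\sum_i\|Z_i\|^2$ for arbitrary tensors $Z_i$.

For the second, write $u_i$ for the unit directions, and let $C$ denote absolute constants. A closely related random matrix is studied in [5, Appendix C]. The probability that $|u_1\cdot u_i|<d^{-3}$ for some $i$ is at most $Ckd^{-5/2}\to0$. This gives part 4.

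*Reduction.* Define a matrix $G$ and a block matrix $A$, both with zero diagonal, by
$$G_{il}=(u_i\cdot u_l)^2-\tfrac1d,\qquad A_{il}=(u_i\cdot u_l)\,P_iu_lu_i^\top P_l.$$
The Gram matrix of the $u_iu_i^\top$ is $(1-\frac1d)I+\frac1d\mathbf 1\mathbf 1^\top+G$. The left side of part 2 equals $2\sum_{i,l}(u_i\cdot u_l)^2h_i\cdot h_l-2h^\top Ah$. It therefore suffices to show that the expected operator norms of $G$ and $A$ tend to zero.

Each matrix is four times the average, over uniformly random index sets $S$, of its restriction to $S\times S^c$. Fix $S$ and condition on $(u_l)_{l\notin S}$. The row blocks $V_i$, $i\in S$, of the restriction are then independent. We use the following bound [18, Theorem 5.1], valid for independent matrices with at most $d^3$ columns:
$$\mathbb E\Big\|\sum_iV_i^\top V_i\Big\|_{\rm op}\le2\Big\|\sum_i\mathbb EV_i^\top V_i\Big\|_{\rm op}+C\log d\;\mathbb E\max_i\|V_i\|_{\rm op}^2.\tag{15}$$

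*Preliminary bounds.* For a uniform unit vector $u$ and any matrix $M$,
$$\mathbb E(u^\top Mu)^2\le\big((\operatorname{tr}M)^2+2\|M\|^2\big)/d^2.\tag{16}$$
Put $Y_l=u_lu_l^\top-I/d$, and let $\Lambda$ be the operator norm of the Gram matrix of the $Y_l$. Let $U$ be the matrix with columns $u_l$. By (15) and (16),
$$\mathbb E\Lambda\le C\log d,\qquad\mathbb E\|U\|_{\rm op}^2\le C(k/d+\log d).$$
Also $\xi=\max_{i\ne l}|u_i\cdot u_l|$ satisfies $\xi^2\le C\log d/d$, except with probability $d^{-10}$.

*The matrix $G$.* Here $V_ic=u_i^\top(\sum_{l\notin S}c_lY_l)u_i$. By (16), its conditional second moment is at most $2\Lambda|c|^2/d^2$. Also $\|V_i\|_{\rm op}^2\le k(\xi^4+d^{-2})$.

*The matrix $A$.* We may assume $h_l\perp u_l$. Then
$$V_ih=P_i\sum_{l\notin S}(u_i\cdot u_l)(u_i\cdot h_l)u_l=P_i\sum_{l\notin S}(u_i\cdot h_l)Y_lu_i.$$
The first expression gives $\|V_i\|_{\rm op}\le\xi\|U\|_{\rm op}$. The $p$th coordinate of the last sum is $u_i^\top M_pu_i$, where $M_p=\sum_{l\notin S}Y_le_ph_l^\top$. We have
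$$\sum_p\|M_p\|^2\le\Lambda|h|^2,\qquad\sum_p(\operatorname{tr}M_p)^2=d^{-2}\Big|\sum_{l\notin S}h_l\Big|^2\le|h|^2.$$
By (16), the conditional second moment of $|V_ih|$ is at most $(1+2\Lambda)|h|^2/d^2$.

*Conclusion.* Substitute these bounds into (15) and remove the conditioning. For both matrices, the expected squared operator norm of the restriction is at most $C(k/d^2+1/d)\log^3d$. This tends to zero uniformly in $S$. ∎
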